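# How much can a prognostic score hurt? Sharp bounds for nested main-effects GLMs in 1:1 randomized trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prognostic score learned from historical data can improve the precision of a randomized trial. Højbjerre-Frandsen, van der Laan and Schuler showed that, for the average treatment effect under 1:1 randomization, adding a score to a least squares fit never increases the asymptotic variance. We determine how much of this guarantee survives for canonical generalized linear models fitted by maximum likelihood without treatment–covariate interactions.

If the variance function varies by a factor $K$ over an interval containing both fits, adding a score multiplies the excess over the efficiency bound by at most $(K+1)^2/(4K)$. This constant is sharp, even for the true prognostic score. To study unrestricted fits, we fix a trial with atomless baseline data and conditional means in a compact part of the mean space, and a bounded non-constant score that is not efficient on its own. Over adjustment sets with excess at most $\varepsilon$, the worst excess after adding the score is $(c+o(1))\sqrt\varepsilon$ for logistic regression, with an explicit $c>0$. It is infinite for Poisson, Negative Binomial, Gamma and Inverse Normal regression. Finally, over binary trials with a given event rate common to both arms, a score can raise the variance from a fraction $\varepsilon$ of the unadjusted variance to $(4+o(1))\sqrt\varepsilon$, and no further.

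## 1. Introduction

Adjusting for baseline covariates is a standard way to reduce the number of participants needed in a randomized clinical trial (RCT). For binary and count outcomes this is often done with a generalized linear model (GLM). Rosenblum and van der Laan (2010) showed that plug-in estimators based on canonical GLMs remain consistent and asymptotically normal under misspecification. The choice of covariates therefore affects precision, but not large-sample validity.

Historical data can supply a further covariate, the predicted outcome under control, known as the prognostic score. Schuler et al. (2022) studied this approach for linear models. Højbjerre-Frandsen, van der Laan and Schuler (2025), henceforth HLS, extended it to GLMs. Their first theorem gives efficiency when the score converges to the true control mean and the treatment effect is additive on the link scale. Their second shows that enlarging a least squares model cannot increase the asymptotic variance of the estimated average treatment effect (ATE) in a 1:1 trial. HLS note that the second theorem does not cover maximum likelihood. They expect harmful examples to be hard to find, treat a pure noise score as the worst case, and recommend keeping the ordinary covariates as protection against a poor score.

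It is known that adjustment can lose precision (Freedman, 2008), and that maximum likelihood need not minimize the variance of the effect estimate (Rubin and van der Laan, 2008). Negi and Wooldridge (2021) point to the lack of efficiency comparisons for misspecified nonlinear adjustment. Cohen and Fogarty (2024) simulate an unbalanced trial in which Poisson adjustment has about 1.7 times the unadjusted variance. They, and Bannick et al. (2025), obtain guarantees by recalibrating the estimator. Hammerschmied et al. (2026) describe the largest possible gain for binary outcomes. These works do not bound the loss from adding a covariate to an ordinary maximum likelihood fit.

In this paper we give such bounds for the ATE in 1:1 trials analysed with main-effects models, together with matching examples. We first find the exact factor by which the second theorem of HLS can fail when the fitted means are confined to an interval. We then remove this restriction, and show that linear, logistic and Poisson-type models behave in three different ways. This also yields a converse to the first theorem of HLS: under the regularity condition of Section 4.2 and outside the linear model, a non-constant score is harmless for every adjustment set only if it is efficient by itself. Lastly, we obtain a sharp bound on the total variance for logistic regression with equal event rates.

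## 2. Setting and notation

We observe independent copies of $(W,A,Y)$. Here $W$ is a vector of baseline data, $A\sim\mathrm{Bern}(1/2)$ is independent of $W$, and $\mathbb E Y^2<\infty$. Write
$$\mu_a=\mathbb E[Y\mid W,A=a],\qquad \Psi_a=\mathbb E\mu_a,\qquad \omega=\mu_0+\mu_1 .$$
The estimand is the ATE, $\Psi=\Psi_1-\Psi_0$. We use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(W)$. Statements about functions of $W$ hold almost surely.

A working family has an open mean space $\mathcal D$, a canonical link $g$ with inverse $G$, and a variance function $V=1/g'$. We consider the six families of HLS and call the last four the *positive families*.

| Family | $\mathcal D$ | $g(x)$ | $V(x)$ |
|---|---|---|---|
| Normal | $\mathbb R$ | $x$ | $1$ |
| Binomial (logistic) | $(0,1)$ | $\log\{x/(1-x)\}$ | $x(1-x)$ |
| Poisson | $(0,\infty)$ | $\log x$ | $x$ |
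| Negative Binomial, $r$ known | $(0,\infty)$ | $\log\{x/(r+x)\}$ | $x+x^2/r$ |
| Gamma | $(0,\infty)$ | $-1/x$ | $x^2$ |
| Inverse Normal | $(0,\infty)$ | $-1/(2x^2)$ | $x^3$ |

## 3. Estimating the ATE with generalized linear models

An *adjustment set* $\mathcal X$ is the linear span of the constant function and finitely many bounded functions of $W$. The working model has means
$$\mu_0^*=G(s-\zeta),\qquad \mu_1^*=G(s+\zeta),\qquad s\in\mathcal X,\ \zeta\in\mathbb R .$$
We call any pair $(s,\zeta)$ *calibrated* if these two functions take values in a compact subset of $\mathcal D$ and $\mathbb E\mu_a^*=\Psi_a$ for $a=0,1$. Its *sum* is $\omega^*=\mu_0^*+\mu_1^*$.

The population likelihood equations ask for a calibrated pair with
$$s\in\mathcal X\qquad\text{and}\qquad \omega-\omega^*\perp\mathcal X. \tag{1}$$
A solution is unique by strict concavity, and we call it the *fit* of $\mathcal X$. We only consider adjustment sets that have a fit. Every construction below exhibits one.

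The plug-in estimator averages $\hat\mu_1(W_i)-\hat\mu_0(W_i)$ over the sample. By Rosenblum and van der Laan (2010), and HLS for the Negative Binomial family, it is asymptotically linear with influence function
$$\phi^*=2(2A-1)(Y-\mu_A^*)+\mu_1^*-\mu_0^*-\Psi .$$
The efficient influence function $\phi$ has $\mu_a$ in place of $\mu_a^*$. The difference $\phi^*-\phi=(2A-1)(\omega-\omega^*)$ is orthogonal to $\phi$. As in Appendix D of HLS, the asymptotic variance is therefore
$$v(\mathcal X)=v_{\rm eff}+\mathcal E(\mathcal X),\qquad \mathcal E(\mathcal X)=\|\omega-\omega^*\|^2, \tag{2}$$
where $v_{\rm eff}=\mathbb E\phi^2$ is the efficiency bound. We call $\mathcal E(\mathcal X)$ the *excess variance*.

## 4. Adding a prognostic score

We condition on the historical data, so a prognostic score is a fixed function $\rho(W)$. It enters the model through $Z=g(\rho(W))$, which we assume is bounded and also call the score. Up to an affine transformation, every bounded function of $W$ arises in this way from some historical population. The *oracle score* is $Z=g(\mu_0)$.

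We write $\mathcal X+Z$ for the span of $\mathcal X$ and $Z$. Bars refer to the fit of the smaller model and tildes to the fit of the larger one.

### 4.1 Efficiency when the fitted means are bounded

**Theorem 1.** *Fix a family and a compact interval $I\subset\mathcal D$ of positive length. Let $K=\max_IV/\min_IV$. If $\mathcal X\subset\widetilde{\mathcal X}$ and the fitted means of both models lie in $I$, then*
$$\mathcal E(\widetilde{\mathcal X})\le\frac{(K+1)^2}{4K}\,\mathcal E(\mathcal X). \tag{3}$$
*For every family and every $I$, no smaller constant is valid over all trials. This remains true when $W$ takes four values, $\mathcal X$ consists of one binary covariate, and the only added covariate is the oracle score.*

The proof is in Appendix A. For the Normal family $K=1$, and we recover the conclusion of the second theorem of HLS. For each of the other five families that conclusion fails on every interval. The departure from an additive effect in the examples can be arbitrarily small.

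The factor in (3) is the Kantorovich constant, familiar from the efficiency theory of least squares (Greub and Rheinboldt, 1959; Bloomfield and Watson, 1975). We reach it through an exact linear relation between two nonlinear fits, which also accounts for the change in the treatment coefficient.

### 4.2 Efficiency when the fitted means are unrestricted

In this subsection the trial is fixed and satisfies the following condition.

**(R)** The law of $W$ has no atoms, and $\mu_0,\mu_1$ take values in a compact subset of $\mathcal D$.

Under (R) there is exactly one calibrated pair $(s^\circ,\zeta^\circ)$ with sum $\omega$. For the Normal family it is $(\omega/2,\Psi/2)$, and Lemma 7 covers the other families. By (1) and (2),
$$\mathcal E(\mathcal X)=0\quad\Longleftrightarrow\quad s^\circ\in\mathcal X. \tag{4}$$
If the effect is additive on the link scale, then $s^\circ=g(\mu_0)+\zeta^\circ$. In that case (4) gives the efficiency of the oracle score found by HLS.

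We first hold the covariates fixed and vary the score. This describes a prespecified analysis whose score comes from an arbitrary historical population.

**Theorem 2.** *Assume (R) and fix an adjustment set $\mathcal X$.*

*(a) For logistic regression, every score satisfies $\mathcal E(\mathcal X+Z)\le\frac14\min_{f\in\mathcal X}\|s^\circ-f\|^2$.*

*(b) For a positive family, if $\mathcal E(\mathcal X)>0$, then $\sup_Z\mathcal E(\mathcal X+Z)=\infty$.*

For the positive families, then, the covariates limit the worst case only if they are already exactly efficient. An independent noise score leaves the population fit unchanged, so it is far from the worst case.

Next we hold the score fixed and vary the covariates. Define
$$\Phi_Z(\varepsilon)=\sup\{\mathcal E(\mathcal X+Z):\ \mathcal E(\mathcal X)\le\varepsilon\}.$$
For the Normal family, $\Phi_Z(\varepsilon)\le\varepsilon$ by Theorem 1. For logistic regression, put $F(x)=G(x-\zeta^\circ)+G(x+\zeta^\circ)$ and
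$$\gamma=\sup\left\{\frac{F(x)-F(y)}{x-y}:\ x\in\mathbb R,\ y\in\operatorname{supp}(s^\circ),\ x\ne y\right\}\in(0,\tfrac12].$$

**Theorem 3.** *Assume (R) and fix a non-constant score $Z$. If $s^\circ\in\operatorname{span}\{1,Z\}$, then $\Phi_Z\equiv0$. Otherwise:*

*(a) For logistic regression,*
$$\Phi_Z(\varepsilon)=\{\gamma\operatorname{sd}(s^\circ)+o(1)\}\sqrt\varepsilon\qquad\text{as }\varepsilon\downarrow0 .$$

*(b) For a positive family, $\Phi_Z(\varepsilon)=\infty$ for every $\varepsilon>0$.*

*Adjustment sets with two covariates suffice for both lower bounds.*

Theorems 2 and 3 are proved in Appendix B. The constant in (a) does not depend on the score. Once a score falls short of exact efficiency, its quality has no effect on the leading term of the worst case. For example, suppose $\Psi_0=\Psi_1$ and $1/2$ is in the support of $\mathbb E[Y\mid W]$. Then the constant is $\frac12\operatorname{sd}(\operatorname{logit}\mathbb E[Y\mid W])$.

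**Corollary 4.** *Assume (R), take a family other than the Normal, and fix a non-constant score $Z$. The following are equivalent:*

1. *$v(\mathcal X+Z)\le v(\mathcal X)$ for every $\mathcal X$.*
2. *There is a finite $C$ with $\mathcal E(\mathcal X+Z)\le C\,\mathcal E(\mathcal X)$ for every $\mathcal X$.*
3. *Adjusting for $Z$ alone attains the efficiency bound.*

Here 3 implies 1 by (4), 1 implies 2 by (2), and 2 implies 3 by Theorem 3.

For a non-constant oracle score, the corollary shows exactly how far additivity can be relaxed. In Poisson regression $s^\circ$ equals $\log\omega$ plus a constant. The oracle score is then efficient precisely when $\mu_0+\mu_1=c\mu_0^\beta$ for constants $c$ and $\beta$. In every other trial satisfying (R), it does unbounded harm to suitable, nearly efficient adjustment sets.

### 4.3 Total variance for binary outcomes

The excess variance may be small compared with $v_{\rm eff}$. It is therefore natural to ask whether a score can also increase the total variance of the logistic estimator by a large factor.

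Fix $p\in(0,1)$ and consider all binary trials with $\Psi_0=\Psi_1=p$, without assuming (R). The unadjusted variance is $v_0=4p(1-p)$. Let $\Theta_p(\varepsilon)$ be the supremum of $v(\mathcal X+Z)/v_0$ over these trials, all scores, and all $\mathcal X$ with $v(\mathcal X)/v_0\le\varepsilon$.

**Theorem 5.** *For logistic regression and each fixed $p\in(0,1)$,*
$$\Theta_p(\varepsilon)=\{4+o(1)\}\sqrt\varepsilon\qquad\text{as }\varepsilon\downarrow0 .$$
*The lower bound holds with one covariate, six values of $W$, and a treatment that has no effect on any participant.*

The proof is in Appendix C. In particular, $v(\mathcal X+Z)/v(\mathcal X)$ is unbounded at every event rate. When $\Psi_0=\Psi_1$, the influence functions for the risk ratio and odds ratio are fixed multiples of that for the ATE. The theorem therefore covers these estimands as well.

### 4.4 Practical implications

**Checking the fitted means.** Theorem 1 supports the expectation of HLS when the fitted means are moderate. If all fitted risks lie in $[0.2,0.8]$, the excess variance grows by at most 5.1%. For $[0.1,0.9]$ the bound is 28.5%. For Poisson means within a factor of two of each other it is 12.5%. Truncating the score is not a substitute for this condition, since the score in Theorem 3 is fixed and bounded.

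**Prospective power.** HLS use the prediction error of the prognostic model as a conservative estimate of the residual error of the GLM that contains it. This comparison can fail under maximum likelihood. Exchange the roles of covariate and score in the example for Theorem 5. The prognostic model then has mean squared error at most $\varepsilon p(1-p)$ in the trial population, while that of the GLM is close to $4\sqrt\varepsilon\,p(1-p)$.

**Restoring the guarantee.** The linear calibration of Cohen and Fogarty (2024) removes the problem if it is applied to the predictions of both models. At the population level this projects $\omega$ on a space containing $\bar\omega$ and $\tilde\omega$. By (2), the result is at least as precise as either fit.

## 5. A numerical example

Unbounded harm from the oracle score can already be seen with three strata. For an integer $k\ge2$, let $N=4\cdot2^k-10$. Take conditionally Poisson outcomes with the following means.

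| $W$ | Probability, up to a constant | $\mu_0$ | $\mu_1$ | $\omega$ | $\tilde\omega$ |
|---|---|---|---|---|---|
| $0$ | $k-1$ | $1$ | $2$ | $3$ | $4$ |
| $1$ | $k$ | $2^{1/k}$ | $9-2^{1/k}$ | $9$ | $8$ |
| $k$ | $1/N$ | $2$ | $8$ | $10$ | $4\cdot2^k$ |

The oracle score is proportional to $W$, and it ranks the strata correctly in both arms. The residuals $(-1,1,-N)$ are orthogonal to $1$ and $W$. Hence $\tilde\mu_a=4\cdot2^W\Psi_a/(\Psi_0+\Psi_1)$ is the Poisson fit on the oracle score. Its excess variance is
$$\frac{2k-1+N}{2k-1+1/N}\longrightarrow\infty ,$$
while the unadjusted variance stays below 40. At $k=8$ the adjusted and unadjusted variances are about 89.4 and 29.8.

## 6. Discussion

In the setting considered here, the protection offered by keeping covariates in the model depends on the variance function. It is complete when that function is constant, and it weakens by exactly the Kantorovich factor on a bounded range. On an unrestricted range, logistic regression retains a square-root bound and the positive families retain none. The consistency results of HLS are unaffected.

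Our results concern asymptotic variances in the worst case. The large losses come from rare covariate values with high leverage, and a very large trial may be needed before they appear. The example for Theorem 5 also has outcomes determined by the baseline data. These examples rule out general guarantees, but they do not suggest that large losses are common. We have not treated unequal allocation, treatment–covariate interactions or non-canonical links, including the log link for Negative Binomial regression.

## Appendix A. Supporting lemma and proof for Theorem 1

### A.1 A linear relation between two fits

**Lemma 6.** *Let $(s,\zeta)$ and $(s',\zeta')$ be calibrated pairs with sums $H$ and $H'$, and with means in a compact interval $I\subset\mathcal D$. Let $\eta_a$ and $\eta_a'$ be their linear predictors in arm $a$, and put*
$$V_a=\int_0^1G'\{\eta_a+x(\eta_a'-\eta_a)\}\,dx .$$
*There is a self-adjoint operator $T$ on $L_2(W)$ such that $H'-H=T(s'-s)$ and*
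$$2\min_IV\ \le\ T\ \le\ \operatorname{ess\,sup}(V_0+V_1)\ \le\ 2\max_IV .$$

*Proof.* Since $G'=V\circ G$, each $V_a$ lies between $\min_IV$ and $\max_IV$. Put $u=s'-s$, $c=\zeta'-\zeta$ and $V_\pm=V_1\pm V_0$.

The treated mean changes by $V_1(u+c)$ and the control mean by $V_0(u-c)$. Thus $H'-H=V_+u+V_-c$. Both changes have expectation zero, so $\mathbb E[V_-u]+c\,\mathbb EV_+=0$. It follows that $H'-H=Tu$ for the self-adjoint operator
$$Tf=V_+f-V_-\,\frac{\mathbb E[V_-f]}{\mathbb EV_+}.$$
Its quadratic form is
$$\langle f,Tf\rangle=\min_{c\in\mathbb R}\mathbb E\big[V_1(f+c)^2+V_0(f-c)^2\big].$$
Taking $c=0$ gives the upper bound. The inequality $(f+c)^2+(f-c)^2\ge2f^2$ gives the lower bound. ∎

### A.2 The upper bound

Write $\bar R=\omega-\bar\omega$, $\tilde R=\omega-\tilde\omega$ and $u=\tilde s-\bar s$. By Lemma 6, $\bar R=\tilde R+Tu$, where $m\le T\le M$ and $M/m=K$. By (1), $\tilde R\perp u$. If $u=0$ the residuals coincide, so assume $u\neq0$.

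The operator $(M-T)(T-m)$ is non-negative. Hence
$$(m+M)\langle u,Tu\rangle\ge\|Tu\|^2+mM\|u\|^2\ge2\sqrt{mM}\,\|u\|\,\|Tu\| .$$
The angle $\theta$ between $u$ and $Tu$ therefore satisfies $\cos\theta\ge2\sqrt K/(K+1)$.

Decompose $Tu=u_1+u_2$, with $u_1$ parallel to $u$ and $u_2\perp u$. Then $\|u_2\|=\|u_1\|\tan\theta$ and $\|\bar R\|^2=\|u_1\|^2+\|\tilde R+u_2\|^2$. By the triangle and Cauchy–Schwarz inequalities,
$$\|\tilde R\|\le\|\tilde R+u_2\|+\|u_1\|\tan\theta\le\|\bar R\|\sqrt{1+\tan^2\theta}=\frac{\|\bar R\|}{\cos\theta}.$$
This proves (3).

### A.3 Sharpness with the oracle score

Take $x_1,x_2$ in the interior of $I$. Put $\nu_j=V(x_j)$ and $(b_1,b_2)=(\sqrt{\nu_2},-\sqrt{\nu_1})$. Let $W=(j,\sigma)$ be uniform on $\{1,2\}\times\{-1,1\}$. For small $t>0$, set
$$\mu_0=x_j+t\sigma\sqrt{\nu_j},\qquad \mu_1=x_j+t\sigma(b_j-\sqrt{\nu_j}).$$
Let $\mathcal X$ be the functions of $j$. Its fit is $\bar\mu_0=\bar\mu_1=x_j$. Thus $\bar R=t\sigma b_j$ and $\mathcal E(\mathcal X)=t^2(\nu_1+\nu_2)/2$.

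For $Z=g(\mu_0)$, the space $\mathcal X+Z$ is spanned by $\mathcal X$ and $\sigma z_j(t)$, where
$$z_j(t)=\frac{g(x_j+t\sqrt{\nu_j})-g(x_j-t\sqrt{\nu_j})}{2t}.$$
This function extends smoothly to $t=0$, with $z_j(0)=1/\sqrt{\nu_j}$.

Since $\Psi_0=\Psi_1$, we look for a fit with $\tilde\zeta=0$ and $\tilde s=g(x_j)+\alpha_j+\beta\sigma z_j(t)$. At $t=0$ the three equations (1) are solved by $\alpha_1=\alpha_2=\beta=0$. Their Jacobian there is minus a positive definite Gram matrix. The implicit function theorem gives a solution of order $t$, and its fitted means lie in $I$ for small $t$. Its residual is
$$\tilde R=\sigma(tb_j-2\beta\sqrt{\nu_j})-2\nu_j\alpha_j+O(t^2).$$
Orthogonality to $\mathcal X$ gives $\alpha_j=O(t^2)$. Orthogonality to $\sigma z_j(t)$ gives $4\beta=t(\nu_2-\nu_1)/\sqrt{\nu_1\nu_2}+O(t^2)$.

Up to $O(t^2)$, the residual is therefore $t\sigma(\nu_1+\nu_2)/(2\sqrt{\nu_2})$ for $j=1$, and $-t\sigma(\nu_1+\nu_2)/(2\sqrt{\nu_1})$ for $j=2$. Consequently
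$$\frac{\mathcal E(\mathcal X+Z)}{\mathcal E(\mathcal X)}\longrightarrow\frac{(\nu_1+\nu_2)^2}{4\nu_1\nu_2}\qquad\text{as }t\downarrow0 .$$
Letting $\nu_2/\nu_1\to K$ completes the proof. ∎

## Appendix B. Supporting lemmas and proofs for Theorems 2 and 3

Throughout this appendix (R) holds and the family is not the Normal.

### B.1 Recovering a fit from its sum

For $h\in2\mathcal D$, let $d_{\max}(h)=\min(h,2-h)$ in the logistic case and $d_{\max}(h)=h$ otherwise. The map
$$d\mapsto\tfrac12\Big\{g\Big(\frac{h+d}2\Big)-g\Big(\frac{h-d}2\Big)\Big\}$$
has positive derivative and sends $(-d_{\max}(h),d_{\max}(h))$ onto $\mathbb R$. Let $d(h,\zeta)$ be its inverse. Let $S(h,\zeta)$ be the average of the two values $g\{(h\pm d(h,\zeta))/2\}$. Both functions are smooth, and
$$G\{S(h,\zeta)\pm\zeta\}=\frac{h\pm d(h,\zeta)}2 .$$

Thus $S(\cdot,\zeta)$ is the inverse of the increasing function $x\mapsto G(x-\zeta)+G(x+\zeta)$. Both means $(h\pm d)/2$ increase with $h$, so $d$ is 1-Lipschitz in $h$. Both are smaller than $h$, so
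$$S(h,\zeta)\le g(h)\qquad\text{for }h\in\mathcal D. \tag{5}$$

**Lemma 7.** *There are constants $c,C>0$ with the following property. Let $\mathcal H$ be the set of functions $H$ that take values in a compact subset of $2\mathcal D$ and satisfy $\mathbb EH=\mathbb E\omega$ and $\|H-\omega\|_1\le c$. Each $H\in\mathcal H$ is the sum of exactly one calibrated pair $(s[H],\zeta[H])$, and $s[H]=S(H,\zeta[H])$. The map $H\mapsto\zeta[H]$ is continuous in $L_1$, and*
$$|\zeta[H]-\zeta[\omega]|\le C\|H-\omega\|_1 .$$

*Proof.* A pair with sum $H$ must have $s=S(H,\zeta)$. It is calibrated exactly when $\mathbb E\,d(H,\zeta)=\Psi$. The left side is continuous and strictly increasing in $\zeta$.

For $H=\omega$ its limits are $\pm\mathbb E\,d_{\max}(\omega)$. Since $|\mu_1-\mu_0|<d_{\max}(\omega)$, there is a unique root $\zeta^\circ$. By (R), the derivative of $\mathbb E\,d(\omega,\zeta)$ has a positive lower bound on $[\zeta^\circ-1,\zeta^\circ+1]$. The remaining claims follow from
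$$\sup_\zeta|\mathbb E\,d(H,\zeta)-\mathbb E\,d(H',\zeta)|\le\|H-H'\|_1 .\qquad∎$$

In this notation $s^\circ=s[\omega]$, which is bounded.

### B.2 The upper bounds for logistic regression

Put $J=\langle\tilde R,s^\circ-\tilde s\rangle$. Apply Lemma 6 to $(\tilde s,\tilde\zeta)$ and $(s^\circ,\zeta^\circ)$. It gives $\tilde R=T(s^\circ-\tilde s)$ with $0\le T\le\Gamma$, where $\Gamma=\operatorname{ess\,sup}(V_0+V_1)$.

We have $G'\le1/4$ and $|G''|\le1$. If $\tilde\zeta$ is replaced by $\zeta^\circ$, then $V_0+V_1$ becomes the average of $F'$ between $s^\circ$ and $\tilde s$, which is at most $\gamma$. Since $T^2\le\Gamma T$, we obtain
$$\|\tilde R\|^2\le\Gamma J,\qquad \Gamma\le\min\{\tfrac12,\ \gamma+|\tilde\zeta-\zeta^\circ|\}. \tag{6}$$

*Proof of Theorem 2(a).* By (1), $J=\langle\tilde R,s^\circ-f\rangle$ for every $f\in\mathcal X$. So (6) gives $\|\tilde R\|\le\frac12\|s^\circ-f\|$. ∎

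*Proof of the upper bound in Theorem 3(a).* Let $\|\bar R\|^2\le\varepsilon$, with $\varepsilon$ small. All constants below depend only on the trial. Using (1) for both models,
$$J=\langle\tilde R,s^\circ-\bar s\rangle=\langle\bar R,s^\circ\rangle+\mathbb E\big[(\tilde\omega-\bar\omega)(\bar s-s^\circ)\big]. \tag{7}$$
Since $\mathbb E\bar R=0$, the first term is at most $\operatorname{sd}(s^\circ)\sqrt\varepsilon$.

For the second term, Lemma 7 gives $|\bar\zeta-\zeta^\circ|\le C\sqrt\varepsilon$. Choose $\kappa>0$ with $2\kappa\le\omega\le2-2\kappa$. On $\{|\bar R|\le\kappa\}$, smoothness of $S$ gives $|\bar s-s^\circ|\le C(|\bar R|+\sqrt\varepsilon)$. This event contributes at most $C\sqrt\varepsilon\,(\|\tilde R\|+\sqrt\varepsilon)$.

The complementary event has probability at most $\varepsilon/\kappa^2$, and the integrand is bounded above by a constant. Indeed, where $\bar s\ge s^\circ$,
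$$(\tilde\omega-\bar\omega)(\bar s-s^\circ)\le(2-\bar\omega)(\bar s-s^\circ)\le2e^{|\bar\zeta|-\bar s}(\bar s-s^\circ)\le2e^{|\bar\zeta|-s^\circ}.$$
Where $\bar s<s^\circ$, it is likewise at most $\bar\omega(s^\circ-\bar s)\le2e^{|\bar\zeta|+s^\circ}$. Hence
$$J\le\operatorname{sd}(s^\circ)\sqrt\varepsilon+C\sqrt\varepsilon\,\|\tilde R\|+C\varepsilon .$$

With $\Gamma\le1/2$, (6) first gives $\|\tilde R\|=O(\varepsilon^{1/4})$. Lemma 7 then gives $\Gamma\le\gamma+O(\varepsilon^{1/4})$. A second use of (6) yields
$$\|\tilde R\|^2\le\gamma\operatorname{sd}(s^\circ)\sqrt\varepsilon+O(\varepsilon^{3/4}).\qquad∎$$

### B.3 Placing a large error on a small event

The remaining lower bounds use one construction. It adds a large error on a small event, with the size of the event chosen to solve the one nonlinear likelihood equation.

**Lemma 8.** *Fix $k\ge2$. For each small $t>0$, suppose we are given an event $B$, a function $R_0$, a vector of functions $f=(f_1,\dots,f_k)$ and a vector $y\in\mathbb R^k$. Assume that, as $t\downarrow0$:*

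1. *$\mathbb P(B)\le t^3$, $R_0=O(t)$ uniformly off $B$, and $\omega-R_0$ stays in a fixed compact subset of $2\mathcal D$.*
2. *$\mathbb ER_0=0$ and $\langle R_0,s^\circ\rangle=bt+o(t)$ for some $b>0$.*
3. *$f_1=1$, and $f-f^\circ\to0$ uniformly off $B$. Here $f^\circ$ is a fixed vector of bounded, linearly independent functions with $f_2^\circ=s^\circ$.*
4. *$y_1=y_2=0$ and $y=O(t)$.*

*Call a function $Q$ suitable if it vanishes on $B$, $\mathbb E[Qf]=y$, and $H=\omega-R_0-Q$ belongs to $\mathcal H$ and satisfies $\langle\omega-H,s[H]\rangle=0$.*

*(a) In the logistic case, for each $\gamma_0<\gamma$ and all small $t$, there is a suitable $Q$ with $\|\omega-H\|^2\ge\gamma_0bt+o(t)$.*

*(b) For a positive family and each sufficiently small $t$, $\|\omega-H\|$ is unbounded over suitable $Q$.*

*Proof.* We first choose a level $h$, an event $E$ of positive probability, and $\kappa>0$.

In case (a), take a chord of $F$ from a point of $\operatorname{supp}(s^\circ)$ with slope above $\gamma_0$. Let $h$ be the value of $F$ at its other end. Let $E$ be the event that $s^\circ$ is close to the first end. We can then choose $\kappa$ so that, on $E$,
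$$|h-\omega|\ge\kappa,\qquad |S(h,\zeta^\circ)-s^\circ|\ge2\kappa,\qquad \frac{h-\omega}{S(h,\zeta^\circ)-s^\circ}\ge\gamma_0 .$$

In case (b), let $E$ be the whole space and let $h\ge h_0=2\|\omega\|_\infty+2$ be arbitrary. Choose $\kappa\le1$ with $S(h_0-1,\zeta^\circ)-s^\circ\ge2\kappa$. All error terms below are uniform in such $h$.

Put $M=4b/\kappa$. The measure $|h-\omega|\,d\mathbb P$ on $E\setminus B$ has no atoms, and its mass exceeds $Mt$ for small $t$. So there are increasing events $C_x\subset E\setminus B$, for $0\le x\le Mt$, with $\mathbb E[|h-\omega|1_{C_x}]=x$. Define
$$Q_x=(\omega-h)1_{C_x}+(\alpha_x^\top f)1_{B^c},$$
where $\alpha_x$ solves $\mathbb E[Q_xf]=y$. The matrix $\mathbb E[ff^\top1_{B^c}]$ converges to an invertible matrix. Hence $\alpha_x$ exists, is continuous in $x$, and is $O(t)$.

The function $H_x=\omega-R_0-Q_x$ equals $h+O(t)$ on $C_x$, equals $\omega-R_0$ on $B$, and equals $\omega+O(t)$ elsewhere. It has the same mean as $\omega$, and $\|H_x-\omega\|_1=O(t)$. Thus $H_x\in\mathcal H$ and $\zeta[H_x]=\zeta^\circ+O(t)$. For fixed $t$ and $h$, the path $x\mapsto H_x$ is continuous in $L_1$ and takes values in one compact subset of $2\mathcal D$. Therefore
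$$\psi(x)=\langle\omega-H_x,s[H_x]\rangle=\langle R_0+Q_x,s^\circ\rangle-\langle H_x-\omega,\ s[H_x]-s^\circ\rangle$$
is continuous.

Since $y_2=0$ and $\|Q_x\|_1=O(t)$, we have $\langle Q_x,s^\circ\rangle=\langle Q_x,s^\circ-f_2\rangle=o(t)$. In the last inner product in $\psi$, the event $B$ contributes $O(t^3)$ and the complement of $B\cup C_x$ contributes $O(t^2)$. Thus, uniformly in $x$,
$$\psi(x)=bt+o(t)-J_x,\qquad J_x=\mathbb E\big[(H_x-\omega)(s[H_x]-s^\circ)1_{C_x}\big].$$

For small $t$, both factors in $J_x$ have the sign of $h-\omega$ on $C_x$. Their absolute values are at least $|h-\omega|/2$ and $\kappa$, respectively. Hence $J_0=0$ and $J_{Mt}\ge2bt$. So $\psi$ has a zero $x$. At this zero $Q_x$ is suitable and $J_x=bt+o(t)$. Moreover,
$$\|\omega-H_x\|^2\ge J_x\,\operatorname*{ess\,inf}_{C_x}\frac{H_x-\omega}{s[H_x]-s^\circ}.$$

In case (a), the infimum is at least $\gamma_0-o(1)$. In case (b), (5) gives $s[H_x]\le g(h+1)\le\log(h+1)$ on $C_x$. The infimum is then at least
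$$\frac{h/4}{\log(h+1)+\|s^\circ\|_\infty}.$$
Keeping $t$ fixed and letting $h\to\infty$ proves (b). ∎

### B.4 Proof of Theorem 2(b)

Let $1,X_1,\dots,X_l$ be a basis of $\mathcal X$. By (4), $s^\circ\notin\mathcal X$. By (1) and Lemma 6,
$$b=\langle\bar R,s^\circ\rangle=\langle\bar R,s^\circ-\bar s\rangle>0 .$$
Apply Lemma 8 with $B=\emptyset$, $R_0=t\bar R$, $f=(1,s^\circ,X_1,\dots,X_l)$ and $y=0$.

For suitable $Q$, the residual $\omega-H=R_0+Q$ is orthogonal to $\mathcal X$ and to the bounded function $Z=s[H]$. Thus $(s[H],\zeta[H])$ is the fit of $\mathcal X+Z$. Its excess variance $\|\omega-H\|^2$ can be made arbitrarily large. ∎

### B.5 The remaining parts of Theorem 3

If $s^\circ\in\operatorname{span}\{1,Z\}$, then $\Phi_Z\equiv0$ by (4). Otherwise $1,s^\circ,Z$ are linearly independent.

**The smaller fit.** We use a rare, badly predicted group to pull the fit slightly away from the truth. The same mechanism underlies the breakdown of logistic regression described by Croux et al. (2002).

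Choose a bounded $u$ with
$$\mathbb Eu=0,\qquad\|u\|=1,\qquad b_0=\langle u,s^\circ\rangle>0,\qquad\langle u,Z\rangle\ne0 .$$
Standardizing $s^\circ+\lambda Z$ for a suitable small $\lambda$ gives such a $u$, with $b_0$ arbitrarily close to $\operatorname{sd}(s^\circ)$.

Take an event $B$ of probability $t^3$, and put $h_1=\frac12\operatorname{ess\,inf}\omega$. For $0<h\le h_1$, define
$$H^h=h\,1_B+(\omega-tu+c_h)1_{B^c},$$
where the constant $c_h=O(t^3)$ makes $\mathbb EH^h=\mathbb E\omega$. For small $t$ we have $H^h\in\mathcal H$, and $s[H^h]=s^\circ+O(t)$ off $B$, uniformly in $h$. Consequently
$$\langle\omega-H^h,s[H^h]\rangle=b_0t+O(t^2)+S(h,\zeta[H^h])\,\mathbb E[(\omega-h)1_B].$$
The left side is continuous in $h$. It is positive at $h=h_1$, and by (5) it tends to $-\infty$ as $h\downarrow0$.

At a zero, put $\bar\omega=H^h$, $\bar s=s[H^h]$ and $\bar R=\omega-\bar\omega$. Then $\bar R$ is orthogonal to $1$ and $\bar s$, and
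$$\|\bar R\|^2=t^2+O(t^3),\qquad\langle\bar R,s^\circ\rangle=b_0t+O(t^3),\qquad\langle\bar R,Z\rangle=t\langle u,Z\rangle+O(t^3)\ne0 .$$

**The larger fit.** Fix $\xi\in(0,1)$. Apply Lemma 8 with
$$R_0=\xi\bar R,\qquad b=\xi b_0,\qquad f=(1,\bar s,Z),\qquad y=(0,0,-\langle R_0,Z\rangle).$$
Condition 1 holds on $B$ because $\omega-R_0$ lies between $(1-\xi)\omega$ and $\omega$ there. The other conditions follow from the estimates above. For suitable $Q$, put $\tilde s=s[H]$ and $\tilde R=\omega-H=R_0+Q$. Then $\tilde R$ is orthogonal to $1$, $\bar s$, $Z$ and $\tilde s$.

**The adjustment set.** Let
$$\mathcal X=\operatorname{span}\left\{1,\ \bar s,\ \tilde s-\frac{\langle\bar R,\tilde s\rangle}{\langle\bar R,Z\rangle}Z\right\}.$$
Both covariates are bounded. We have $\bar s\in\mathcal X$ and $\bar R\perp\mathcal X$. Also, $\mathcal X+Z=\operatorname{span}\{1,\bar s,\tilde s,Z\}$ contains $\tilde s$ and is orthogonal to $\tilde R$. By (1), the two calibrated pairs are the fits of $\mathcal X$ and $\mathcal X+Z$. Thus
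$$\mathcal E(\mathcal X)=t^2+O(t^3),\qquad \mathcal E(\mathcal X+Z)=\|\tilde R\|^2 .$$

For a positive family, fix $t$ so small that $\mathcal E(\mathcal X)\le\varepsilon$ and use Lemma 8(b). For logistic regression, take $t=\xi\sqrt\varepsilon$, so that $\mathcal E(\mathcal X)\le\varepsilon$ for small $\varepsilon$. Lemma 8(a) gives
$$\liminf_{\varepsilon\downarrow0}\frac{\Phi_Z(\varepsilon)}{\sqrt\varepsilon}\ge\gamma_0\xi^2b_0 .$$
Now let $\gamma_0\uparrow\gamma$, $\xi\uparrow1$ and $b_0\to\operatorname{sd}(s^\circ)$. ∎

## Appendix C. Proof of Theorem 5

Put $q=1-p$. Since $\Psi_0=\Psi_1$, every fit has $\zeta=0$. It therefore has one mean function $\mu^*=G(s)$, and $v=4\,\mathbb E(Y-\mu^*)^2$. Write
$$\sigma=2Y-1,\qquad x=|Y-\bar\mu|,\qquad y=|Y-\tilde\mu|,\qquad \ell(z)=\log\frac{1-z}{z}.$$
Then $\bar s=\sigma\ell(x)$ and $\tilde s=\sigma\ell(y)$. The two variances, relative to $v_0$, are $\mathbb Ex^2/(pq)$ and $\mathbb Ey^2/(pq)$. The likelihood equations imply
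$$\mathbb E[\sigma x]=\mathbb E[\sigma y]=0,\qquad \mathbb E[x\ell(x)]=\mathbb E[y\ell(x)]=\mathbb E[y\ell(y)]=0 . \tag{8}$$

### C.1 The upper bound

Assume $\mathbb Ex^2\le\varepsilon pq$. By (8), the events $Y=0$ and $Y=1$ each contribute half of $\mathbb Ex$. The Cauchy–Schwarz inequality on each event gives $\mathbb Ex^2\ge(\mathbb Ex)^2/(4pq)$. Hence
$$\mathbb Ex\le2pq\sqrt\varepsilon. \tag{9}$$

Let $\operatorname{Ent}(z)=z\ell(z)-\log(1-z)$ be the binary entropy. Pointwise,
$$y\{\ell(x)-\ell(y)\}\ge y\log(y/x)+\log(1-x).$$
Taking expectations, and using (8) and concavity,
$$\mathbb E[y\log(y/x)]\le-\mathbb E\log(1-x)=\mathbb E\operatorname{Ent}(x)\le\operatorname{Ent}(\mathbb Ex).$$

For $M>1$ we have $y\log(y/x)\ge y\,1\{y\ge Mx\}\log M-x$. Therefore
$$\mathbb Ey^2\le M^2\,\mathbb Ex^2+\mathbb E[y\,1\{y\ge Mx\}]\le M^2\varepsilon pq+\frac{\operatorname{Ent}(\mathbb Ex)+\mathbb Ex}{\log M}.$$
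By (9), the last numerator is at most $\{1+o(1)\}pq\sqrt\varepsilon\log(1/\varepsilon)$. The choice $M=\varepsilon^{-1/4}/\log(1/\varepsilon)$ gives $\mathbb Ey^2\le\{4+o(1)\}pq\sqrt\varepsilon$.

### C.2 The lower bound

It suffices to construct a six-point law of $(Y,x,y)$ that satisfies (8) and has $\mathbb EY=p$. Given such a law, let $W$ label its six points, and let $Y$ be the same function of $W$ in both arms. Take the covariate $\sigma\ell(x)$ and the score $\sigma\ell(y)$. Then (8) is exactly the system of likelihood equations for the two models.

Fix $c\in(1,2)$ and $\theta\in(1/2,1)$. For small $\delta>0$, put
$$L=\log(1/\delta),\qquad n_0=q-c\delta-\delta^3,\qquad n_1=p-c\delta-\delta^3 .$$
For each $j\in\{0,1\}$, use three points with $Y=j$:

| Probability | $x$ | $y$ |
|---|---|---|
| $n_j$ | $\delta/n_j$ | $\delta'/n_j$ |
| $c\delta$ | $\eta$ | $\theta$ |
| $\delta^3$ | $z$ | $\theta$ |

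The first two equations in (8) hold for any $\delta'$, $\eta$ and $z$. We choose these three numbers to solve the other equations.

The equation $\mathbb E[y\ell(y)]=0$ reads
$$\delta'\sum_j\ell(\delta'/n_j)=2(c\delta+\delta^3)\,\theta\,|\ell(\theta)| .$$
The right side is positive and $O(\delta)$. The left side tends to zero as $\delta'\downarrow0$, and equals $2\delta L\{1+o(1)\}$ at $\delta'=\delta$. So there is a solution $\delta'\in(0,\delta)$. Since $\ell$ is decreasing, it satisfies
$$0\le\delta'\sum_j\ell(\delta/n_j)=O(\delta). \tag{10}$$

Now let $\eta$ range over $[\delta,\delta^{1/2}]$. The equation $\mathbb E[x\ell(x)]=0$ reads
$$-2\delta^3z\ell(z)=\delta\sum_j\ell(\delta/n_j)+2c\delta\,\eta\ell(\eta)=2\delta L\{1+o(1)\}.$$
The function $-z\ell(z)$ increases from $0$ to $\infty$ on $(1/2,1)$. So the equation determines $z$ as a continuous function of $\eta$. Uniformly in $\eta$, we have $z\to1$ and $\delta^3\ell(z)=-\delta L\{1+o(1)\}$.

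Together with (10), this gives
$$\mathbb E[y\ell(x)]=2\theta\delta\,\{c\log(1/\eta)-L+o(L)\}.$$
This expression is positive at $\eta=\delta$ and negative at $\eta=\delta^{1/2}$. It therefore has a zero, and any zero satisfies $\eta=\delta^{1/c+o(1)}$. All five equations in (8) now hold.

Since $c<2$, we have $\delta\eta^2=o(\delta^2)$. Hence
$$\mathbb Ex^2=\frac{\delta^2}{pq}\{1+o(1)\},\qquad \mathbb Ey^2\ge2c\theta^2\delta .$$
Take $\delta=\theta pq\sqrt\varepsilon$. Then $\mathbb Ex^2\le\varepsilon pq$ for small $\varepsilon$, and so $\Theta_p(\varepsilon)\ge2c\theta^3\sqrt\varepsilon$. Letting $c\uparrow2$ and $\theta\uparrow1$ completes the proof. ∎
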